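# A Logarithmic Accuracy Limit for Gap-Constrained Network Inference from Consensus Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Segarra, Schaub and Jadbabaie infer a network from consensus snapshots in two steps. They estimate the ordered eigenvectors of its Laplacian, and then minimize the $\ell_1$ norm over Laplacians with these eigenvectors and separated eigenvalues. We determine the accuracy of this program on their benchmark: Erdős–Rényi graphs with $N$ nodes, fixed edge probability and exactly known eigenvectors. All results for this benchmark hold with probability tending to one. When all consecutive eigenvalues are separated, every minimizer joins almost all pairs of nodes, and its error is smaller than that of a data-blind guess by a factor of order exactly $(\log N)^{2/3}$. Separating only eigenvalues that are $\eta\le N/\log N$ positions apart cannot raise this factor above order $(\log N)^{7/6}$. The loss is caused by the separation constraints. If they are replaced by a weak ordering and one linear equation, the factor becomes at least a power of $N$.

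## I. INTRODUCTION

In many multi-agent systems the states of the agents can be recorded while their couplings cannot. When the states follow a consensus protocol, it is natural to ask how well snapshots reveal the couplings. Segarra, Schaub and Jadbabaie [1] studied snapshots with unknown durations and rates. They extract the Laplacian eigenvectors and their order from the sample covariance, and then select the eigenvalues by a convex program. To test the second step, they gave it the exact eigenvectors of Erdős–Rényi graphs with up to 50 nodes and observed a success rate that increases with $N$.

The journal version [2] adds error bounds for the spectral estimation steps. For unordered eigenvectors, [3] gives deterministic sufficient conditions for $\ell_1$ recovery, and [4] finds the Erdős–Rényi threshold at which a generically weighted adjacency matrix is identifiable. The closest negative results concern other formulations. The normalization used in [3] can make the robust program infeasible [5], and a large $\ell_1$ penalty yields a complete graph in Laplacian-constrained likelihood estimation [6]. We know of no earlier analysis of what the program of [1] returns on a random graph.

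We give such an analysis for fixed edge probability, exact eigenvectors and the plain $\ell_1$ objective, without reweighting. With all consecutive eigenvalues separated, as in the experiment of [1], the rescaled output is the true network plus a complete graph with edge weight $\Theta((\log N)^{-2/3})$, up to a smaller remainder (Theorem 1). A logarithmic lower bound persists for the laxer separation proposed in [1], with lag at most $N/\log N$ (Theorem 2). A different linear program with the same input has polynomially small error (Theorem 3).

The exponent has a short explanation. The separation constraints bind most strongly at the peak of the spectral density. Bending the spectrum near this quadratic peak saves a fraction $\theta$ of the objective, at the price of a nonlinear distortion of size $\theta^{7/4}$. The distortion adds nearly Gaussian noise to the edge weights, and keeping them all nonnegative costs $\theta^{7/4}\sqrt{\log N}$. The two terms balance at $\theta\asymp(\log N)^{-2/3}$.

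The limiting spectrum of random Laplacians was found in [7]. Huang and Landon [8] proved a local law on bounded windows of that spectrum, and we use their comparison of a minor with the Laplacian of a subgraph. Since we also need eigenvalue counts in the tails, we prove the required estimates directly. The splitting of a matrix entry into a linear term and a Gaussian term is known for functions of Wigner matrices [9].

Section II collects tools and Section III states the problem. Section IV proves the three theorems, Section V solves the program exactly for paths, and Section VI lists open questions.

**Notation:** We write $\ell=\log N$ and $P=I-\mathbf 1\mathbf 1^\top/N$, and $\xi$ is a standard Gaussian variable. The constants $c,C>0$ depend only on the edge probability and may change from line to line, and $N$ is assumed large. An event holds *w.h.p.* if its probability tends to one. It holds *w.o.p.* if it fails with probability $O(N^{-D})$ for every $D$.

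## II. PRELIMINARIES

**Random networks.** Fix $p\in(0,1)$ and put $q=1-p$ and $r=\sqrt{p/q}$. Let $A$ and $L$ be the adjacency matrix and Laplacian of $G(N,p)$. Define
$$W_{ij}=\frac{p-A_{ij}}{\sqrt{Npq}}\ \ (i\ne j),\qquad W_{ii}=0,\qquad z_i=-\sum_jW_{ij},\qquad X=\operatorname{diag}(\mathbf z)+W.$$
Then $\sqrt NW_{ij}\le r$, with equality on non-edges, and
$$\bar L:=L/\sqrt{Npq}=r\sqrt N\,P+X.$$
Let $V=[\mathbf v_1,\dots,\mathbf v_N]$ be any orthonormal eigenbasis of $L$ in nondecreasing order of the eigenvalues, with $\mathbf v_1=\mathbf 1/\sqrt N$. Write $X\mathbf v_k=x_k\mathbf v_k$, so that $x_1=0$ and $x_2\le\dots\le x_N$. Standard bounds give $\|W\|\le3$ w.o.p., and $\max_i|z_i|\le C\sqrt\ell$ and $\|X\|_F^2=(2+o(1))N$ w.h.p. In particular, $\max_k|x_k|\le C\sqrt\ell$ w.h.p.

**Concentration.** Let $\mathbf w,\mathbf w'$ be independent vectors with i.i.d. entries distributed as $W_{12}$. For fixed $\mathbf u$ and $B$, the Hoeffding and Hanson–Wright [10] inequalities give, w.o.p.,
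$$|\mathbf u^\top\mathbf w|\le\frac{\ell\|\mathbf u\|}{\sqrt N},\qquad \Big|\mathbf w^\top B\mathbf w-\frac{\operatorname{tr}B}N\Big|+|\mathbf w^\top B\mathbf w'|\le\frac{\ell^2\|B\|_F}{N}.\tag{1}$$
With probability $1-N^{-D}$, the first $\ell$ can be replaced by $C_D\sqrt\ell$. For Lipschitz $f$, the Berry–Esseen and McDiarmid inequalities give, w.o.p.,
$$\Big|\frac1N\sum_if(z_i)-\mathbb Ef(\xi)\Big|\le \ell N^{-1/2}\operatorname{Lip}(f).\tag{2}$$
We make such bounds uniform in scalar parameters by a union bound over a polynomially fine grid.

Let $n(t)=\#\{i:z_i\ge t\}$. For $|t|\le C\sqrt\ell$, the de Moivre–Laplace theorem gives $\mathbb En(t)\asymp N\,\mathbb P(\xi\ge t)$. Two degrees share one potential edge. The covariance of two indicators in $n(t)$ is therefore $pq$ times a squared binomial point probability, which is $O(e^{-t^2}/N)$. Hence $\operatorname{Var}n(t)\le C\,\mathbb En(t)$, and Chebyshev's inequality gives, w.h.p.,
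$$n(t)+\ell^2\asymp N\,\mathbb P(\xi\ge t)+\ell^2\quad\text{for all integers }|t|\le C\sqrt\ell.\tag{3}$$
The same holds for $-\mathbf z$.

**Removing nodes.** For $\operatorname{Im}s>0$ put $G=(X-s)^{-1}$ and $m_N=N^{-1}\operatorname{tr}G$. For a node set $U$, let $X^U,G^U,m^U$ be the same objects for the graph with $U$ deleted, keeping the normalization $N$. Note that $X^U\mathbf 1=\mathbf 0$.

For $i\in U$ put $\mathbf w_i=(W_{ik})_{k\notin U}$. These vectors, the block $W_{UU}$ and $X^U$ are independent. The minor of $X$ outside $U$ is $X^U+\Delta$, where $\Delta=-\sum_{i\in U}\operatorname{diag}(\mathbf w_i)$ has norm at most $C|U|/\sqrt N$. Schur's formula reads
$$(G_{UU})^{-1}=X_{UU}-s-\big[\mathbf w_i^\top(X^U+\Delta-s)^{-1}\mathbf w_j\big]_{i,j\in U}.\tag{4}$$
By interlacing, $N^{-1}\operatorname{tr}(X^U+\Delta-s)^{-1}=m_N+O(|U|/(N\operatorname{Im}s))$.

**The limiting density.** Let $\rho$ be the density of the free convolution of the standard Gaussian and semicircle laws. It is even and has variance 2. Put $\rho_0=\rho(0)$, $\|f\|_\rho^2=\int f^2\rho$, and
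$$m(s)=\int\frac{\rho(x)\,dx}{x-s},\qquad H(\omega)=\omega-\mathbb E\frac1{\xi-\omega},\qquad F(u,v)=\mathbb E\frac1{(\xi-u)^2+v^2}.$$
We use the following results of Biane [11].

- The function $m$ extends continuously to $\mathbb R$, and $|m|\le1$.
- For $\operatorname{Im}s>0$, the point $\omega(s):=s+m(s)$ is the only solution of $H(\omega)=s$ in the upper half-plane.
- If $v(u)>0$ solves $F(u,v)=1$, then $\psi(u)=H(u+\mathrm iv(u))$ is a homeomorphism of $\mathbb R$ and $\pi\rho(\psi(u))=v(u)$.

**Lemma 1.** *We have $0<\rho\le\rho_0\le1/\pi$, $\rho(x)\ge\rho_0(1-Cx^2)$, and $v(u)\le\pi\rho_0(1-c\min(u^2,1))$.*

*Proof.* The function $F$ decreases strictly in $v$. As a convolution of two even, strictly unimodal functions, it also decreases strictly in $|u|$. Thus $v(u)$ is smooth, even and strictly decreasing in $|u|$. Moreover,
$$\partial_u^2F(0,v)=\operatorname{Cov}\big(\xi^2,(\xi^2+v^2)^{-1}\big)<0,$$
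so $v''(0)<0$. Finally, $\psi$ is odd, and $\psi'(0)=1-\mathbb E(\xi-\mathrm iv(0))^{-2}>0$ because $F(0,v(0))=1$. Hence $\rho$ is smooth near zero, and the claims follow. ∎

**Lemma 2.** *The following hold w.o.p.*

*(a) For $|s|\le N$ and $\operatorname{Im}s\ge N^{-1/50}$, both $m_N-m$ and $G_{ii}-(z_i-\omega)^{-1}$ are $O(N^{-1/3})$.*

*(b) For all bounded Lipschitz $f$,*
$$\Big|N^{-1}\operatorname{tr}f(X)-\int f\rho\Big|\le N^{-1/100}\big(\|f\|_\infty+\operatorname{Lip}f\big).$$
*The same holds for $X^U$, for any given $U$ with $|U|\le N^{1/10}$.*

*(c) Every interval $\mathcal I$ contains $N\int_{\mathcal I}\rho+O(N^{1-1/200})$ of the $x_k$.*

*Proof.* Put $t=N^{-1/50}$. Equations (1) and (4) give
$$1/G_{ii}=z_i-s-m_N+O(\ell^2N^{-1/2}t^{-2}).$$
Inverting, averaging over $i$ and using (2), we get $H(s+m_N)=s+e$ with $e=O(\ell^2N^{-1/2}t^{-4})$. Hence $s+m_N=\omega(s+e)$. Since $|\omega'|\le Ct^{-2}$, part (a) follows. Also $m^U-m_N=O(|U|N^{-1/2}t^{-2})=O(N^{-1/3})$.

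Convolution with the Poisson kernel of width $t$ changes $f$ by $O(t\ell)(\|f\|_\infty+\operatorname{Lip}f)$. The two smoothed spectral densities differ by $O(N^{-1/3})$ on $[-N^{1/6},N^{1/6}]$ and have mass $O(N^{-1/6})$ outside it. This proves (b). Approximating an indicator by Lipschitz functions gives (c). ∎

## III. PROBLEM FORMULATION

In [1], each snapshot is obtained by applying $\prod_t(I-\alpha_tL)$ to white Gaussian noise, with unknown rates and an unknown number of factors. The snapshots enter the convex program only through an estimate of $V$. As in the Erdős–Rényi experiment of [1], we take this estimate to be exact and set the eigenvector tolerance to zero. With eigenvalues indexed in increasing order, the program is
$$\begin{aligned}\min_{J,\boldsymbol\beta}\ \sum_{i,j}|J_{ij}|\quad\text{subject to}\quad&J=V\operatorname{diag}(\boldsymbol\beta)V^\top,\quad J\mathbf 1=\mathbf 0,\quad J_{ij}\le0\ \ (i\ne j),\\&\beta_{k+\eta}\ge\beta_k+\epsilon\quad(1\le k\le N-\eta).\end{aligned}\tag{$\mathrm P_\eta$}$$
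The experiment uses $\eta=1$. The objective equals $2\operatorname{tr}J$. The program is feasible, since adding a large multiple of $P$ repairs the signs. The constant $\epsilon>0$ only sets the scale, and we choose
$$\epsilon=\eta/(N\rho_0).$$

We measure the error, up to scale, by
$$\operatorname{err}(J)=\min_{\gamma\in\mathbb R}\frac{\|\gamma J-L\|_F}{\|L-\mathbb EL\|_F}=\min_{\gamma\in\mathbb R}\frac{\|\gamma J-\bar L\|_F}{\|X\|_F}.$$
The data-blind guess $\mathbb EL$, a complete graph, has error $1-o(1)$. The experiments in [1] divide by $\|L\|_F$ instead, which multiplies the error by $(1+o(1))\sqrt{2q/(pN)}$. In that metric even the blind guess eventually passes any fixed success threshold.

## IV. ACCURACY OF THE CONVEX PROGRAM

Sections IV-A and IV-B construct a feasible point whose trace is smaller than that of $\bar L$. Section IV-C shows that any nonlinear distortion of the spectrum must be paid for with uniform background weight. Section IV-D combines these facts.

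### A. Counting the eigenvalues

The off-diagonal entries of $X$ have size $N^{-1/2}$. To spread clustered eigenvalues without disturbing these entries, we need a counting bound below that scale, on the whole spectrum.

**Lemma 3.** *There is $c_0\in(0,1/2]$ such that, w.o.p., for all $-\ell/2\le x\le x'\le\ell/2$,*
$$\frac{\#\{k:x\le x_k\le x'\}}{N\rho_0}\le\int_x^{x'}\big(1-c_0\min(E^2,1)+N^{-c}\big)\,dE+N^{-1/2-c}.$$

*Proof.* Put $\nu=10^{-3}$, $t=N^{-1/2-\nu}$ and $s=E+\mathrm it$ with $|E|\le\ell$. It suffices to show that, w.o.p.,
$$\operatorname{Im}m_N(s)\le\pi\rho_0\big(1-c_0\min(E^2,1)\big)+O(N^{-1/7}).\tag{5}$$
Indeed, integrate (5) over $[x-d,x'+d]$ with $d=N^{-1/2-\nu/2}$. Each eigenvalue in $[x,x']$ contributes at least $\pi(1-t/d)/N$. In proving (5), we may restrict to the event $\operatorname{Im}m_N\ge\pi\rho_0/2$.

*Step 1: a bound on the entries.* For real symmetric $B$ and $\Delta$ with $\|\Delta\|\le CN^{-1/2}$, the resolvent identity gives
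$$\|(B-s)^{-1}\mathbf y\|\le CN^\nu\|(B+\Delta-s)^{-1}\mathbf y\|\quad\text{for all }\mathbf y.$$
Equivalently,
$$\operatorname{Im}(B+\Delta-s)^{-1}\succeq cN^{-2\nu}\operatorname{Im}(B-s)^{-1}.\tag{6}$$
With interlacing, this yields $\operatorname{Im}m^U\ge cN^{-2\nu}$ for every triple $U=\{i,j,l\}$. Since $\|\operatorname{Im}G^U\|_F^2\le N\operatorname{Im}m^U/t$, equation (1) shows that the Gram matrix of $\mathbf w_j,\mathbf w_l$ with respect to $\operatorname{Im}G^U$ is at least $\frac12(\operatorname{Im}m^U)I$.

Apply (4) to $X^{\{i\}}$ and the pair $\{j,l\}$, and use (6) again. The inverse of the $\{j,l\}$ block of $G^{\{i\}}$ then has imaginary part at most $-cN^{-4\nu}I$. Therefore
$$\max_{j,l}|G^{\{i\}}_{jl}|\le\Gamma:=N^{5\nu}.\tag{7}$$

*Step 2: reinserting node $i$.* Condition only on a matrix $X^{\{i\}}$ satisfying (7), and reveal the entries $w_k$ of $\mathbf w_i$ one at a time. Let $\mathbf w^k$ be $\mathbf w_i$ with all but its first $k$ entries set to zero. Define
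$$K^k=(X^{\{i\}}-\operatorname{diag}\mathbf w^k-s)^{-1},\qquad\mathbf u^k=K^k\mathbf w^k,\qquad Q^k=(\mathbf w^k)^\top K^k\mathbf w^k.$$
By the Sherman–Morrison formula, the increments of $K_{jl}$, $u_j$ and $Q$ at step $k$ are, respectively,
$$\vartheta_kK_{jk}K_{kl},\qquad\vartheta_kK_{jk}(1+u_k),\qquad\vartheta_k(w_kK_{kk}+2u_k+u_k^2).$$
Here $K$ and $\mathbf u$ are evaluated at step $k-1$, and $\vartheta_k=w_k/(1-w_kK_{kk})$.

Stop as soon as an entry of $K^k-K^0$ exceeds $N^{-1/5}$ in modulus or an entry of $\mathbf u^k$ exceeds $N^{-1/6}$. Up to that time, $\vartheta_k=w_k+O(\Gamma/N)$. The identity $\sum_k|K^0_{jk}|^2=\operatorname{Im}K^0_{jj}/t$ gives, for sums up to that time,
$$\frac1N\sum_k|K^{k-1}_{jk}|^2\le CN^{-2/5},\qquad\frac1N\sum_k|K^{k-1}_{jk}|^4\le\frac{C\Gamma^3}{Nt}+CN^{-4/5}\le CN^{-0.48}.$$

Suppose that predictable coefficients $a_k$ satisfy $N^{-1}\sum|a_k|^2\le\Lambda^2$ for a deterministic $\Lambda$. Then all partial sums of $\sum\vartheta_ka_k$ are $O(\Gamma\Lambda)$ w.o.p. This follows from the Azuma–Hoeffding bound for $\sum w_ka_k$ and from Cauchy–Schwarz for the remainder. So the entries of $K$ move by $O(N^{-0.235})$, those of $\mathbf u$ move by $O(N^{-0.195})$, and w.o.p. the process never stops.

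The same bound controls the terms $2u_k+u_k^2$ in $Q$. With Hoeffding's inequality, it gives
$$Q^{N-1}=\sum_kw_k^2K^0_{kk}+O(N^{-1/7})=N^{-1}\operatorname{tr}K^0+O(N^{-1/7}).$$
We may replace $K^0$ by $K^{N-1}$ here. Interlacing and (4) now give $1/G_{ii}=z_i-s-m_N+O(N^{-1/7})$.

*Step 3: the self-consistent equation.* Write $s+m_N=u+\mathrm iv$, so that $v\ge\pi\rho_0/2$. Averaging $G_{ii}$ over $i$ and using (2) gives
$$H(u+\mathrm iv)=E+O(N^{-1/7}).$$
The imaginary part says that $F(u,v)=1+O(N^{-1/7})$. By Cauchy–Schwarz, $\partial(1/F)/\partial(v^2)\ge1$, so $v\le v(u)+O(N^{-1/7})$. For the real part, note that $\operatorname{Re}H(\mathrm iv)=0$ and that $|H'|\le C$ at height $v$. Thus $|E|\le C|u|+O(N^{-1/7})$, and Lemma 1 yields (5). ∎

### B. Undercutting the true Laplacian

Put $\zeta=N^{-\delta}$ and $\tau=\zeta^{24}$. Call an error *tiny* if it is $O(\tau^{-C}N^{-c})$ with exponents that do not depend on $\delta$. Only finitely many such errors occur below. We fix $\delta>0$ so small that all of them are $O(\tau)$ and that $\tau\ge N^{-1/60}$.

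Call a real function $\phi$ *admissible* if it is supported in $[-\ell,\ell]$ and $|\phi|\le1/\zeta$. For a function $\Theta$ of $s$, write
$$\langle\Theta\rangle=\frac1\pi\int\phi(E)\operatorname{Im}\Theta(E+\mathrm i\tau)\,dE.$$
With $g_z=1/(z-\omega(s))$, define
$$f(x)=\Big\langle\frac1{x-s}\Big\rangle,\qquad\kappa_{zz'}=-\langle g_zg_{z'}\rangle,\qquad\Phi_{zz'}(x)=\Big\langle\frac{g_zg_{z'}}{x-s}\Big\rangle.$$
Thus $f$ is the Poisson smoothing of $\phi$ at width $\tau$.

We always have $|g_z|\le1/\tau$. If $|z|\le1$ or $|E|\le1$, then $|g_z|\le C$, because $|m|\le1$ and $\operatorname{Im}\omega\ge c$ for $|E|\le3$. Convolution with $1/(x-\mathrm i\tau)$ has a Fourier multiplier bounded by $2\pi$, so
$$\big\|\langle\Theta/(x-s)\rangle\big\|_\rho\le C\|\phi\,\Theta\|_{L^2(dE)}.\tag{8}$$

**Lemma 4.** *Fix $U$ with $2\le|U|\le3\tau^{-3}$, and put $\hat z_i=-\mathbf 1^\top\mathbf w_i$.*

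*(a) W.o.p., for all distinct $i,j\in U$ and all admissible $\phi$,*
$$\sqrt Nf(X)_{ij}=\kappa_{\hat z_i\hat z_j}\sqrt NW_{ij}+\sqrt N\,\mathbf w_i^\top\Phi_{\hat z_i\hat z_j}(X^U)\mathbf w_j+O(\tau).\tag{9}$$

*(b) Fix $\phi$ and distinct $i,j\in U$, and condition on a matrix $X^U$ satisfying Lemma 2(b). With probability at least $1-N^{-3}$, for all $|z|,|z'|\le\ell$ and $\Psi\in\{\Phi_{zz'},\Phi_{zz'}-\Phi_{00}\}$,*
$$\|\Psi(X^U)\mathbf w_i\|^2=\|\Psi\|_\rho^2+O(\tau),\qquad\sqrt N|\mathbf w_i^\top\Psi(X^U)\mathbf w_j|\le C\sqrt\ell\,\|\Psi\|_\rho+\zeta.$$

*Proof.* (a) In (4), expand the resolvent as $G^U-G^U\Delta G^U$ plus a remainder of norm $O(\tau^{-C}/N)$. For $i\ne j$, the second term contributes a sum over $l\in U$ of the forms $\mathbf w_i^\top G^U\operatorname{diag}(\mathbf w_l)G^U\mathbf w_j$. Each form is linear in at least one of $\mathbf w_i,\mathbf w_j$, with an independent coefficient vector of norm $O(\tau^{-2}N^{-1/2})$. By (1), the sum is $O(\tau^{-C}/N)$.

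The off-diagonal entries in (4) are therefore
$$W_{ij}-\mathbf w_i^\top G^U\mathbf w_j+O(\tau^{-C}/N)=O(\tau^{-C}N^{-1/2}).$$
By (1) and Lemma 2, the diagonal entries are $\hat z_i-\omega$ up to tiny errors. A Neumann expansion gives
$$\sqrt NG_{ij}=-g_{\hat z_i}g_{\hat z_j}\sqrt N\,(W_{ij}-\mathbf w_i^\top G^U\mathbf w_j)$$
up to a tiny error, uniformly in $|E|\le\ell$. Applying $\langle\cdot\rangle$ proves (9).

(b) The functions $\Psi$ and their derivatives in $x,z,z'$ are $O(\tau^{-C})$. The first claim follows from (1) and from Lemma 2(b) applied to $\Psi^2$. The second follows from Hoeffding's inequality in $\mathbf w_j$, on a grid of values $(z,z')$ with spacing $1/N$. ∎

**Proposition 1.** *W.h.p., for every $\eta$, the program $(\mathrm P_\eta)$ has a feasible point with $\operatorname{tr}J\le(r-c\ell^{-2/3})N^{3/2}$.*

*Proof.* By our choice of $\epsilon$, it suffices to treat $\eta=1$. Fix a smooth, compactly supported $\chi$ with $\chi'(u)\ge2-c_0u^2$ for all $u$. Let $\theta=c_1\ell^{-2/3}$, with $c_1$ to be chosen, and take
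$$\phi(x)=\theta^{3/2}\chi(x/\sqrt\theta),\qquad\tilde f(x)=(1-\theta)x+f(x).$$
Since $f'=\phi'+O(\tau\ell)$, we have $\tilde f'(x)\ge1-c_0\min(x^2,1)+\theta/2$. For $k\ge2$, define
$$y_k=\max_{2\le l\le k}\{\tilde f(x_l)+(k-l)\epsilon\}.$$
Then $y_{k+1}\ge y_k+\epsilon$, and Lemma 3 gives $0\le y_k-\tilde f(x_k)\le N^{-1/2-c}$. Hence the matrix $Y=\sum_{k\ge2}y_k\mathbf v_k\mathbf v_k^\top$ satisfies
$$\sqrt NY_{ij}=(1-\theta)\sqrt NW_{ij}+\sqrt Nf(X)_{ij}+O(N^{-c})\qquad(i\ne j).$$

The function $\phi$ is supported in $[-1,1]$, with $\|\phi\|_{L^1}\le C\theta^2$ and $\|\phi\|_{L^2}\le C\theta^{7/4}$. So $|\kappa_{zz'}|\le C\theta^2$ and, by (8), $\|\Phi_{zz'}\|_\rho\le C\theta^{7/4}$. Apply Lemma 4 to every pair $U=\{i,j\}$. If $c_1$ is small enough, then w.h.p.
$$\max_{i\ne j}\sqrt NY_{ij}\le r(1-\theta)+C\theta^{7/4}\sqrt\ell\le r(1-\theta/2)=:a.$$
Thus $J=a\sqrt NP+Y$ is a Laplacian. Its first gap is $a\sqrt N-O(\ell)\ge\epsilon$, so it is feasible. Its trace is $aN^{3/2}+O(N\ell)$. ∎

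### C. Pricing a nonlinear distortion

Call a Laplacian $J=V\operatorname{diag}(\boldsymbol\beta)V^\top$ a *candidate* if $\boldsymbol\beta$ is nondecreasing and $\operatorname{tr}J\le2rN^{3/2}$. The minimizer depends on the graph, so we need estimates that hold for all candidates at once.

Let $k_0$ be the least $k\ge2$ with $x_k\ge0$. By Lemma 2(c), $k_0=(\frac12+o(1))N$. For a candidate, write $J=a\sqrt NP+Y$ with $a=\beta_{k_0}/\sqrt N$. Then $0\le a\le5r$, the eigenvalues of $Y$ are $y_1=0$ and $y_k=\beta_k-\beta_{k_0}$ for $k\ge2$, and
$$\sqrt NY_{ij}\le a\qquad(i\ne j).\tag{10}$$
We first show that a candidate cannot have very large eigenvalues in the tails.

**Lemma 5.** *W.h.p., every candidate satisfies $|y_k|\le\ell^Ce^{C|x_k|}$ for all $k$. In particular, $\|Y\|\le N^{o(1)}$.*

*Proof.* Fix a node $i$ and sum (10) over its non-neighbors. Since $1-A_{ij}=q+\sqrt{Npq}\,W_{ij}$ and $Y\mathbf 1=\mathbf 0$, we obtain
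$$(WY)_{ii}\le C+C|Y_{ii}|/\sqrt N.$$
With $\mu_k=V_{ik}^2$, the left side is a covariance:
$$(WY)_{ii}=(XY)_{ii}-X_{ii}Y_{ii}=\sum_{k<l}\mu_k\mu_l(x_k-x_l)(y_k-y_l).$$
Every term is nonnegative, including those with $k=1$, by the choice of $k_0$.

Lemma 2(a) gives $\operatorname{Im}G_{ii}(E+\mathrm i\tau)\ge c/\ell$ for $|E|\le3$. Integrating over $[2,3]$ and $[-3,-2]$ shows that $\mu$ gives mass at least $c/\ell$ to each of $\{x_l\ge1\}$ and $\{x_l\le-1\}$. Pair each $k$ with the set on the opposite side of zero. This gives $(WY)_{ii}\ge(c/\ell)\sum_k\mu_k|y_k|$. Since $|Y_{ii}|\le\sum_k\mu_k|y_k|$, we conclude that
$$\sum_kV_{ik}^2|y_k|\le C\ell\quad\text{for every }i.$$

Next, $\|(\operatorname{diag}(\mathbf z)-x_l)\mathbf v_l\|=\|W\mathbf v_l\|\le3$. So at least $3/4$ of the squared norm of $\mathbf v_l$ lies on nodes with $|z_i-x_l|\le6$. For $k\ge k_0$, it follows that
$$(N-k+1)\,y_k\le\sum_{l\ge k}y_l\le C\ell\,n(x_k-6).$$
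Weyl's inequality gives $N-k+1\ge\max\{1,n(x_k+4)\}$, and (3) now proves the bound. The case $2\le k<k_0$ is symmetric. ∎

From now on, write $\kappa=\kappa_{00}$ and $\Phi=\Phi_{00}$. Partition $[-\ell,\ell]$ into $\lceil2\ell/\tau\rceil$ equal cells. Let $\mathcal F$ be the set of admissible functions that are constant on each cell and take values in $\tau\mathbb Z$. Then $\log|\mathcal F|\le\tau^{-2}$.

**Lemma 6.** *W.h.p., for every $\phi\in\mathcal F$, at least $c\zeta^7N^2$ pairs $i\ne j$ satisfy*
$$\sqrt Nf(X)_{ij}\ge r\kappa+c\sqrt\ell\,\|\Phi\|_\rho-C\zeta.\tag{11}$$

*Proof.* Fix a matching of $\lceil\tau^{-3}\rceil$ node pairs, and let $U$ be its node set. Condition on a matrix $X^U$ satisfying Lemma 2(b), and fix $\phi$. We claim that each matched pair $\{i,j\}$ satisfies
$$A_{ij}=0,\qquad|\hat z_i|,|\hat z_j|\le\zeta^3,\qquad\sqrt N\,\mathbf w_i^\top\Phi(X^U)\mathbf w_j\ge c\sqrt\ell\,\|\Phi\|_\rho-C\zeta\tag{12}$$
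with probability at least $c\zeta^7$.

If $\|\Phi\|_\rho<\zeta^2$, the claim follows from Berry–Esseen and Lemma 4(b). Otherwise put $\mathbf u=\Phi(X^U)\mathbf w_i$. By Berry–Esseen, Lemma 4(b) and (1), with probability at least $c\zeta^3$ we have
$$|\hat z_i|\le\zeta^3,\qquad\|\mathbf u\|\ge\|\Phi\|_\rho/2,\qquad\|\mathbf u\|_\infty\le\tau^{-C}N^{-1/2}.$$
Also $\mathbf 1^\top\mathbf u=-\Phi(0)\hat z_i$, because $X^U\mathbf 1=\mathbf 0$.

Given such a $\mathbf w_i$, the vector $(\hat z_j,\sqrt N\mathbf u^\top\mathbf w_j/\|\mathbf u\|)$ is a sum of independent centered vectors. Its covariance is the identity up to a tiny error, and the sum of the third absolute moments of its terms is tiny. By the multivariate Berry–Esseen theorem [12], the Gaussian approximation on convex sets has error at most a constant times that sum. Hence, with probability at least $\zeta^4$, the first coordinate lies in $[-\zeta^3,\zeta^3]$ and the second exceeds $\sqrt{\delta\ell}$. Since $A_{ij}$ is independent of these events, the claim follows.

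For $|z|,|z'|\le\zeta^3$ we have $|g_zg_{z'}-g_0^2|\le C\zeta^3$, so
$$|\kappa_{zz'}-\kappa|+\|\Phi_{zz'}-\Phi\|_\rho\le C\ell\zeta^2.$$
By (12) and Lemma 4(b), the sum of the two main terms in (9) is therefore at least the right side of (11) with probability at least $c\zeta^7$.

Given $X^U$, these events are independent across the matched pairs. By Chernoff's bound, a fraction $c\zeta^7$ of them occur, except with probability $\exp(-c\zeta^7\tau^{-3})$. This allows a union bound over $\mathcal F$. Thus, w.h.p., for every $\phi\in\mathcal F$ a fraction $c\zeta^7$ of the matched pairs satisfy (11).

By symmetry and Markov's inequality, w.h.p. at least half of all matchings of this size have that property. Every pair lies in the same number of matchings, so averaging over the matchings proves the lemma. ∎

**Proposition 2.** *W.h.p., every candidate can be written as*
$$J=\kappa\bar L+b\sqrt NP+R,\qquad R=\sum_{k\ge2}h_k\mathbf v_k\mathbf v_k^\top,$$
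*where, with $\sigma^2:=N^{-1}\sum_{k\ge2}h_k^2/(1+x_k^2)^2$,*
$$b\ge c\sigma\sqrt\ell-N^{-c},\qquad N^{-3/2}\operatorname{tr}J=r\kappa+b+O(N^{-c}).\tag{13}$$

*Proof.* *Step 1: smoothing.* Choose a nondecreasing function $g$ with $|g|\le\|Y\|$ and $g(x_k-)\le y_k\le g(x_k+)$ for $k\ge2$. By Lemma 5, sampling and rounding $g$ on each cell gives some $\phi\in\mathcal F$. The Poisson kernel has mass $O(\sqrt\tau)$ outside $[-\sqrt\tau,\sqrt\tau]$, so
$$|y_k-f(x_k)|\le g(x_k+2\sqrt\tau)-g(x_k-2\sqrt\tau)+N^{o(1)}\sqrt\tau\qquad(k\ge2).$$
By Lemma 2(c), each point lies in at most $CN\sqrt\tau$ of the intervals $[x_k-2\sqrt\tau,x_k+2\sqrt\tau]$. The total variation of $g$ is at most $N^{o(1)}$. Therefore
$$N^{-1}\|Y-f(X)\|_F^2\le N^{o(1)}\sqrt\tau\le\zeta^{11}.\tag{14}$$
So one of the pairs in Lemma 6 has $\sqrt N|Y_{ij}-f(X)_{ij}|\le\zeta$. For that pair, (10) gives
$$a\ge r\kappa+c\sqrt\ell\,\|\Phi\|_\rho-C\zeta.\tag{15}$$

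*Step 2: recovering $f$ from $\Phi$.* Define
$$\mathcal D\Psi(x)=\int\frac{\Psi(x)-\Psi(y)}{x-y}\,\rho(y)\,dy=-\Psi(x)\operatorname{Re}m(x)-\text{p.v.}\!\int\frac{\Psi(y)\rho(y)}{x-y}\,dy.$$
We have $|m|\le1$ and $\rho\le1/\pi$, and the Hilbert transform is an isometry of $L^2(\mathbb R)$. Hence $\|\mathcal D\Psi\|_\rho\le2\|\Psi\|_\rho$. Moreover, $\mathcal D(x-s)^{-1}=-m(s)(x-s)^{-1}$.

Since $x+m=(x-s)+\omega$, we have the identity
$$\frac1{x-s}=\frac{(x+m)^2}{\omega^2(x-s)}-\frac{x-s}{\omega^2}-\frac2\omega.$$
Apply $\langle\cdot\rangle$ and recall that $g_0^2=\omega^{-2}$. With $f_0=\langle s/\omega^2-2/\omega\rangle$, this gives
$$f(x)-f_0-\kappa x=x^2\Phi-2x\,\mathcal D\Phi+\mathcal D^2\Phi.$$
Consequently,
$$\big\|(f-f_0-\kappa x)/(1+x^2)\big\|_\rho\le C\|\Phi\|_\rho.\tag{16}$$

*Step 3: conclusion.* Put $h_k=y_k-f_0-\kappa x_k$ and $b=a-r\kappa+f_0/\sqrt N$. This gives the stated decomposition, and $f_0/\sqrt N$ is tiny. Apply Lemma 2(b) to the square of the function in (16). Together with (14), it yields $\sigma\le C\|\Phi\|_\rho+\zeta$. The first part of (13) now follows from (15). The second follows from $\operatorname{tr}J=a\sqrt N(N-1)+\operatorname{tr}Y$ and Lemma 5. ∎

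### D. Locating the minimizer

It remains to show that the gap constraints force a distortion whenever the slope $\kappa$ is below one.

**Lemma 7.** *The following holds w.h.p. Let $\boldsymbol\beta$ satisfy the gap constraints of $(\mathrm P_\eta)$ with $\eta\le N/\ell$. Let $\theta\ge1/\ell$ and $\beta_*\in\mathbb R$, and put $h_k=\beta_k-\beta_*-(1-\theta)x_k$. Then*
$$\frac1N\sum_{k\ge2,\ |x_k|\le1}h_k^2\ge c\,\theta^2\min(\theta,1)^{3/2}.$$

*Proof.* By Lemma 1, we can choose $d=c\min(\theta,1)^{1/2}\le1/5$ so that $\rho\ge\rho_0(1-\min(\theta,1)/2)$ on $[-5d,5d]$. Choose a multiple $j$ of $\eta$ in $[dN\rho_0,\,2dN\rho_0]$.

By Lemma 2(c), at least $cdN$ indices $k\ge2$ have $x_k\in[-d,0]$. For each of them, $x_{k+j}\le5d$, $x_{k+j}-x_k\ge d-N^{-c}$, and
$$\beta_{k+j}-\beta_k\ge\frac j{N\rho_0}\ge(1-\theta/2)(x_{k+j}-x_k)-N^{-c}.$$
Thus $h_{k+j}-h_k\ge\theta d/4$. Squaring and summing over $k$ gives the bound $c\theta^2d^3$. ∎

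**Theorem 1.** *Fix $p\in(0,1)$, and let $V$ be an exact ordered Laplacian eigenbasis of $G(N,p)$. W.h.p., every minimizer $J$ of $(\mathrm P_1)$ is a positive multiple of*
$$L+b'(NI-\mathbf 1\mathbf 1^\top)+R',\qquad b'\asymp(\log N)^{-2/3},\qquad\|R'\|_F\le\frac{CN\log\log N}{(\log N)^{7/6}}.$$
*Consequently, $J$ has $(1-o(1))\binom N2$ edges, and*
$$c(\log N)^{-2/3}\le\operatorname{err}(J)\le C(\log N)^{-2/3}.$$

*Proof.* By Proposition 1, $J$ is a candidate. Decompose it as in Proposition 2 and put $\theta=1-\kappa$. The two propositions give
$$c\sigma\sqrt\ell-N^{-c}\le b\le r\theta-c\ell^{-2/3}.\tag{17}$$
Hence $\theta\ge c\ell^{-2/3}$ and $\sigma\sqrt\ell\le C\theta$. Lemma 7 gives $\sigma\ge c\theta\min(\theta,1)^{3/4}$, which forces $\theta\le C\ell^{-2/3}$. Substituting back into (17), we find
$$\theta\asymp\ell^{-2/3},\qquad\sigma\asymp\ell^{-7/6},\qquad b\asymp\ell^{-2/3}.$$

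Next we bound $R$. Since $\sigma\le1$, some $l\ge2$ has $|x_l|\le1$ and $|h_l|\le C$. The identity $h_k-h_l=y_k-y_l-\kappa(x_k-x_l)$ and Lemma 5 then give $|h_k|\le\ell^Ce^{C|x_k|}$.

By Weyl's inequality and (3), for $t\ge4$ at most $C(Ne^{-(t-4)^2/2}+\ell^2)$ indices have $|x_k|\ge t$. Take $T=C_1\sqrt{\log\ell}$ with $C_1$ large. Summing over unit intervals up to $C\sqrt\ell$, we see that the indices with $|x_k|>T$ contribute at most $N\ell^{-3}$ to $\|R\|_F^2$. The other indices contribute at most $N(1+T^2)^2\sigma^2$. So
$$\|R\|_F\le C\sqrt N\,\ell^{-7/6}\log\ell=o(b\sqrt N).$$
Multiplying $J$ by $\sqrt{Npq}/\kappa$ gives the stated decomposition. An off-diagonal entry can vanish only if $|R'_{ij}|\ge b'$, which happens for $o(N^2)$ pairs.

For the upper bound on the error, take $\gamma=r/(r\kappa+b)$. Then $\gamma J-\bar L=(\gamma\kappa-1)X+\gamma R$ has Frobenius norm $O(b\sqrt N)$.

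For the lower bound, suppose first that $|\gamma|\ge1/2$. On the non-edges, of which there are order $N^2$, the entries of $\gamma J-\bar L$ are $\gamma(R_{ij}-b/\sqrt N)$. They contribute at least $cb\sqrt N$ to the norm. If $|\gamma|<1/2$, the edges contribute at least $c\sqrt N$, because $\kappa=1-o(1)$. Since $\|X\|_F\asymp\sqrt N$, the proof is complete. ∎

The program is therefore consistent, and thresholding its output classifies all but $o(N^2)$ pairs correctly. Its rate in the metric of [1] is of order exactly $N^{-1/2}(\log N)^{-2/3}$, against $N^{-1/2}$ for the blind guess. The laxer ordering does not remove the logarithmic barrier.

**Theorem 2.** *In the setting of Theorem 1, w.h.p., for every $1\le\eta\le N/\log N$, every minimizer $J$ of $(\mathrm P_\eta)$ satisfies $\operatorname{err}(J)\ge c(\log N)^{-7/6}$.*

*Proof.* It suffices to consider $\gamma$ with $\|\gamma J-\bar L\|_F\le\sqrt N$. Then $\gamma\operatorname{tr}J=rN^{3/2}+O(N\ell)$. By Proposition 1, $1/\gamma=1-\theta$ with $c\ell^{-2/3}\le\theta<1$. Lemma 7 with $\beta_*=(1-\theta)r\sqrt N$ gives
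$$\|\gamma J-\bar L\|_F\ge\|J-(1-\theta)\bar L\|_F\ge c\sqrt N\,\theta^{7/4}.\qquad∎$$

The eigenvectors themselves allow much better accuracy. With $j=\lfloor N/4\rfloor$, replace the gap constraints by
$$\beta_1\le\dots\le\beta_N,\qquad\sum_{k=j+1}^{2j}(\beta_{k+j}-\beta_k)=1.\tag{18}$$

**Theorem 3.** *In the setting of Theorem 1, w.h.p., every minimizer $J$ of the program with (18) in place of the gap constraints satisfies $\operatorname{err}(J)\le N^{-c}$.*

*Proof.* By Lemma 2(c), the indices in the sum satisfy $|x_k|,|x_{k+j}|\le C$ and $x_{k+j}-x_k\ge c$. Rescale the right side of the equation in (18) so that $\bar L$ is feasible. Then $\operatorname{tr}J\le\operatorname{tr}\bar L$, so $J$ is a candidate. With $\theta=1-\kappa$, Proposition 2 gives
$$c\sigma\sqrt\ell-N^{-c}\le b\le r\theta+N^{-c}.$$
Both $J$ and $\bar L$ satisfy the equation, so
$$\theta\sum_{k=j+1}^{2j}(x_{k+j}-x_k)=\sum_{k=j+1}^{2j}(h_{k+j}-h_k).$$
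By Cauchy–Schwarz, $|\theta|\le C\sigma$. Thus $(c\sqrt\ell-C)\sigma\le2N^{-c}$, and $\sigma$, $\theta$ and $b$ are all $O(N^{-c})$. Finally, $\|R\|_F\le C\ell\sigma\sqrt N$. Taking $\gamma=r/(r\kappa+b)$ as before proves the claim. ∎

## V. AN EXACT EXAMPLE

The gap constraints can also fill in a very sparse network.

**Proposition 3.** *For the unweighted path on $N\ge2$ nodes, the unique minimizer of $(\mathrm P_1)$ is a weighted complete graph.*

*Proof.* Take $\epsilon=1$. Every feasible point has $\beta_k\ge k-1$. It therefore suffices to show that all off-diagonal entries of $J=\sum_k(k-1)\mathbf v_k\mathbf v_k^\top$ are strictly negative.

For the path, $V_{i,k+1}=\sqrt{2/N}\cos(\pi k(i-\frac12)/N)$ for $k\ge1$. Hence $J_{ij}=[S(|i-j|)+S(i+j-1)]/N$, where, for integers $0<d<2N$,
$$S(d)=\sum_{k=1}^{N-1}k\cos\frac{\pi kd}N=-\frac N2(-1)^d-\frac{1-(-1)^d}{4\sin^2(\pi d/2N)}.$$
Exactly one of $|i-j|$ and $i+j-1$ is odd. Calling it $d$, we get
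$$J_{ij}=-\frac1{2N\sin^2(\pi d/2N)}<0.\qquad∎$$

## VI. CONCLUSION

On Erdős–Rényi graphs with fixed edge probability and exact eigenvectors, the strictly ordered program of [1] improves on a blind guess by a factor of order $(\log N)^{2/3}$. No better guarantee is possible for that program. Changing its normalization gives a polynomial factor from the same input. These results are asymptotic, and we have not estimated their constants, so they do not conflict with the experiments of [1] at $N\le50$.

Three questions remain open here: (i) the rate when $p$ tends to zero; (ii) the effect of iterative reweighting or of a positive eigenvector tolerance; and (iii) whether the program with (18) recovers the network exactly.
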